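# High-dimensional online decision-making without a limit on the number of moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldberg showed that an online decision problem driven by an arbitrary exogenous process can be approximated from a simulator in time polynomial in the horizon $T$, provided that the decision maker acts at most $K=O(1)$ times. Their exponent is a tower of height $K$. Later schemes allow many moves but rely on convexity. We remove both restrictions whenever the actions enter the reward through a Lipschitz state, of any dimension, whose total movement is bounded. Our central result is that an optimal policy can be imitated to within $\epsilon$ by a fixed default rule that is corrected only $O(1/\epsilon^2)$ times. With $M$ actions this gives an $\epsilon$-optimal policy in time $T^2M^{O(1/\epsilon^2)}$, and the order of the exponent is optimal.

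We derive two consequences. Rewards that depend on the actions through their frequencies on a class of sets admit an approximation scheme if and only if the class has finite VC dimension. Dynamic pricing with at most $K$ price changes admits a scheme whose running time bound does not involve $K$. For the latter problem, $\exp(\epsilon^{-\Omega(1)})$ simulator calls are necessary even with three prices.

*Key words:* online decision-making, nonconvex stochastic control, dynamic pricing, curse of dimensionality, VC dimension, PTAS

## 1. Introduction

A decision maker (DM) watches a high-dimensional, path-dependent process and acts in each of $T$ periods. She knows the process only through a simulator. Chen and Goldberg (working paper; henceforth CG) asked whether she can make provably near-optimal decisions in polynomial time. They showed that she can if the number of moves is a constant. Many applications do not meet this condition.

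**Example 1 (Dynamic pricing).** A seller may change her price $K$ times, where $K$ may be $3$, $\sqrt T$ or $T$. Demand depends on commodity prices. It may also depend on reference prices and cumulative sales, which she influences herself. Profit need not be concave in any of these.

**Example 2 (Interacting promotions).** A retailer chooses a promotion in every period. Any two promotions, however far apart, may reinforce or cannibalize each other. The strength of each interaction is random and may be learned only later.

One cannot simply drop the limit on moves, because an arbitrary reward can hide all its value in one of $M^T$ action sequences. The known way around this is convexity. We show that bounded total influence of the actions is enough. Under that condition, a problem with unlimited moves reduces to a limited-move problem.

The reduction is as follows. An *autopilot* takes the actions. At a few random times the DM tells it which action she would have preferred. From these hints it estimates the gap between her intended trajectory and the actual one, and steers so that the gap does not grow. Only the hints remain to be optimized.

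### 1.1. Main contributions

- **Few moves suffice.** With $O(N)$ interventions the DM loses $O(N^{-1/2})$, whatever the horizon, the dimension and the exogenous law (Proposition 1). This gives an approximation scheme without convexity (Theorem 1), whose exponent has the optimal order (Theorem 4(a)).
- **A characterization.** For rewards that are Lipschitz in action frequencies, approximability is equivalent to finite VC dimension (Theorem 2).
- **Any number of price changes.** CG's pricing example has a scheme whose bound is uniform in $K$ (Theorem 3). It has no fully polynomial or quasi-polynomial scheme, even with three prices (Theorem 4(b)).

### 1.2. Literature review

CG build on the optimal stopping algorithm of Goldberg and Chen (2018). Sparse sampling (Kearns et al. 2002) is independent of the dimension but exponential in $T$. Halman et al. (2014) give fully polynomial schemes for scalar states and independent noise.

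The closest results are those of Cetin et al. (2025) and Zhang and Jaillet (2025). They run stochastic gradient methods on the fly, for packing problems and convex multistage programs respectively, at a cost of $\exp(\mathrm{poly}(1/\epsilon))$ per decision. Both work with a convex program. To our knowledge, no scheme polynomial in $T$ was known for general nonconvex Lipschitz problems with arbitrary dependence and unlimited moves. Our class does not contain all the earlier ones. CG allow discontinuous dependence on their few moves, and Cetin et al. allow many resources of small capacity.

Our method combines several known ideas. The steering rule is that of Blackwell (1956), and the extremal shift of Krasovskii and Subbotin (1988). Replacing a sum by a few sampled terms is Maurey's argument (Pisier 1981). Guessing an optimal solution on a sample and completing it greedily is how dense offline problems are approximated (Arora et al. 1999, Mathieu and Schudy 2008). Here the object being guessed is a policy, and we show that the guesses can be made causally and optimized by simulation. Our planning subroutine is a routine combination of sparse sampling with multilevel Monte Carlo (Giles 2008, Syed and Wang 2023). The indistinguishability argument in Section 7.3 is in the spirit of the ranks of adapted distributions of Hoover and Keisler (1984).

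### 1.3. Organization

Section 2 gives the model and Section 3 the reduction. Section 4 presents the algorithms and main results, which are analyzed in Section 5. Section 6 concludes. The appendix proves the planning lemma and the lower bounds.

## 2. Model

### 2.1. Formal model description

The exogenous process $x=(x_1,\dots,x_T)$ has an arbitrary law on a standard Borel space. After seeing $x_1,\dots,x_t$, the DM chooses $a_t$ from a set $\mathcal A$ of size $M\ge2$. Her total reward is $R(a,x)\in[0,1]$. We write $\mathrm{OPT}$ for the largest expected reward of a non-anticipative policy. All maps are assumed measurable. By backward induction there is a deterministic optimal policy, whose actions $a_t^*$ are functions of $x_1,\dots,x_t$.

Time is divided into $n$ *episodes* of $B$ periods each, and $b_e\in\mathcal A^B$ denotes the actions in episode $e$. The main case is $B=1$; longer episodes are needed for Theorem 3. The actions drive a state in a normed space:
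$$s_0=0,\qquad s_e=s_{e-1}+g_e(s_{e-1},b_e,x).$$
The map $g_e$ may depend on the entire trajectory $x$, including its future. The DM therefore need not observe $s_e$, but she can compute it on any simulated trajectory.

### 2.2. Examples

In both examples $B=1$ and the norm is Euclidean.

- **Dynamic pricing.** Let $w_t$ be the market size in period $t$, with $\sum_tw_t\le1$. The state lists cumulative profit, cumulative sales and any number of reference prices. It moves by $w_th_t(s_{t-1},a_t,x)$, where $\|h_t\|\le1$ and $h_t$ is $\Lambda$-Lipschitz in $s$. The reward is any Lipschitz function of $s_T$.

- **Interacting promotions.** Let $R=T^{-2}\sum_{t,u}q_{tu}(a_t,a_u,x)$ with arbitrary $q_{tu}\in[0,1]$. Let $g_t(a)$ be the vector of the $2MT$ numbers $q_{tu}(a,b,x)$ and $q_{ut}(b,a,x)$, over all $u$ and $b$, divided by $T\sqrt{2MT}$. Then $\|g_t\|\le1/T$. Changing one argument of $q$ at a time shows that $R(a,x)-R(a',x)$ is $\sqrt{2M/T}$ times a sum of $2T$ distinct coordinates of $s_T-s'_T$. Its absolute value is thus at most $2\sqrt M\|s_T-s'_T\|$.

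### 2.3. Assumptions

**Assumption 1 (Bounded total influence).** There are constants $L,\Gamma\ge1$ and $\rho\ge0$ such that the following hold on every trajectory.

1. $\|g_e(s,b,x)\|\le w_e$, where $w_e$ is known before the first action of episode $e$ and $\sum_ew_e\le1$.
2. $g_e$ is $\ell_e$-Lipschitz in $s$, where $\ell_e$ is known before the first action of episode $e+1$ and $\prod_e(1+\ell_e)\le\Gamma$.
3. If $a,a'$ lead to final states $s_n,s_n'$, then $|R(a,x)-R(a',x)|\le L\|s_n-s_n'\|+\rho$.

**Assumption 2 (Smooth norm).** There are $\beta\ge1$ and a map $J$ into the dual space with $\|J(u)\|_*\le\|u\|$ and
$$\|u+v\|^2\le\|u\|^2+2\langle J(u),v\rangle+\beta\|v\|^2\qquad\text{for all }u,v.\tag{1}$$

This holds in every Hilbert space with $\beta=1$. It holds in $\ell_p$, $p\ge2$, with $\beta=p-1$ (Dümbgen et al. 2010). In both cases $J$ is the gradient of $\frac12\|\cdot\|^2$.

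**Assumption 3 (The simulator).** In time $C$ one can sample $x_{t+1}$ given any history, evaluate any of $R,g_e,w_e,J$, or perform a vector operation.

The first example has $\Gamma=e^\Lambda$. The second has $\Gamma=1$ and $L=2\sqrt M$. Both have $\beta=1$ and $\rho=0$.

### 2.4. Additional notation

Put $\kappa=L\Gamma$ and $[m]=\{1,\dots,m\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Our errors are additive. CG's boundedness assumption gives $\mathrm{OPT}\ge\alpha$ after normalization, and under it accuracy $\alpha\epsilon$ yields a $(1-\epsilon)$-approximation when $\rho=0$.

## 3. Theory and preliminaries

### 3.1. Reduction to limited moves

Fix an integer $N\ge1$. Call episode $e$ *heavy* if $w_e\ge1/N$, and *light* otherwise. The *reduced problem* maintains a vector $\lambda_e$, starting from $\lambda_0=0$. Like $s_e$, it is a function of $x$ specified by what has happened so far. Let $\mathcal G_e$ be the information available just before the first action of episode $e$.

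**Heavy episodes.** The DM chooses the actions herself, and $\lambda_e=\lambda_{e-1}$.

**Light episodes.** The autopilot chooses $b_e$, non-anticipatively, to nearly maximize the expectation of
$$\phi_e(b,x)=\langle J(\lambda_{e-1}),\,g_e(s_{e-1},b,x)\rangle.$$
Precisely, for every non-anticipative plan $b'$ for the episode we require
$$E[\phi_e(b',x)-\phi_e(b_e,x)\mid\mathcal G_e]\le w_e/N.\tag{2}$$
At the end of the episode a fresh coin $\xi_e$ equals $1$ with probability $p_e=Nw_e$. If $\xi_e=0$, then $\lambda_e=\lambda_{e-1}$. If $\xi_e=1$, the DM names a *hint* $\hat b_e\in\mathcal A^B$, and
$$\lambda_e=\lambda_{e-1}+p_e^{-1}\big[g_e(s_{e-1},\hat b_e,x)-g_e(s_{e-1},b_e,x)\big].\tag{3}$$

Heavy episodes and hints are called *interventions*. Once $3N$ interventions have occurred, a fixed action is played in all remaining periods. The reward is $R$ evaluated at the actions actually played.

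Each hint moves $\lambda$ by at most $2/N$. Hence $\|\lambda_e\|\le6$ and $|\phi_e|\le6w_e$. Let $\mathrm{OPT}_N$ be the value of the reduced problem.

**Proposition 1.** *Under Assumptions 1 and 2, for every autopilot satisfying (2),*
$$\mathrm{OPT}-12\kappa\sqrt{\beta/N}-\rho\ \le\ \mathrm{OPT}_N\ \le\ \mathrm{OPT}.$$

### 3.2. Planning with few decisions

Consider a decision process with $H$ decisions, $M$ choices at each, and a final payoff in $[0,1]$. A *step* samples the next decision state given a state and a choice, or samples the payoff after the last decision. Let $Q(z,a)$ be the optimal expected payoff after choosing $a$ in state $z$.

**Lemma 1.** *For $\zeta\in(0,1)$ and any state $z$, one can compute estimates satisfying $E\max_a|\hat Q(z,a)-Q(z,a)|^2\le\zeta^2$ with $M^{O(H)}\zeta^{-4}$ steps and arithmetic operations. Maximizing fresh estimates at each decision gives a $2H\zeta$-optimal policy.*

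## 4. Algorithm

### 4.1. The autopilot subroutine

In a light episode with $w_e>0$, apply Lemma 1 to the $B$ decisions of the episode, with payoff $(\phi_e+6w_e)/(12w_e)$ and $\zeta=1/(24BN)$. To sample the payoff, simulate $x$ to time $T$ and recompute $s_{e-1}$ and $\lambda_{e-1}$ from the recorded actions and hints. The loss in $\phi_e$ is at most $12w_e\cdot2B\zeta=w_e/N$, so (2) holds. If $w_e=0$, any actions satisfy (2).

### 4.2. Main algorithms

Set $N=\lceil576\beta\kappa^2/\epsilon^2\rceil$. Let hints be named one coordinate at a time. Add a dummy decision at the start, and pad with dummy decisions at the end. The reduced problem then has $H=3NB+1$ decisions, and its state is the full history.

**Algorithm $\mathcal P_a$ (value).** Apply Lemma 1 at the initial state with $\zeta=\epsilon/4$ and record $\max_a\hat Q$. Return the median of $O(\log(2/\delta))$ independent runs.

**Algorithm $\mathcal P_b$ (policy).** Run the reduced problem on the real trajectory. Make each of the DM's decisions by Lemma 1 with $\zeta=\epsilon/(4H)$.

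### 4.3. Main results: performance and complexity

**Theorem 1.** *Under Assumptions 1–3, let $\epsilon,\delta\in(0,1)$. The policy $\mathcal P_b$ has expected reward at least $\mathrm{OPT}-\epsilon-\rho$, and its total running time is*
$$C\,T^2\,M^{O(B\beta\kappa^2/\epsilon^2)}.$$
*With an extra factor $\log(2/\delta)$ in the time, $\mathcal P_a$ returns $X$ with $P(|X-\mathrm{OPT}|>\epsilon+\rho)\le\delta$.*

The dimensions of $x$ and $s$ enter only through $C$. Below, *solving to accuracy $\epsilon$* means achieving both guarantees with total error $\epsilon$ and $\delta=1/3$.

For the next result, each period has a context $z_t=z_t(x)$ in a set $\mathcal Z$, and $\mathcal F$ is a class of subsets of $\mathcal Z$, such as market segments. Define
$$d_{\mathcal F}(a,a')=\sup_{S\in\mathcal F,\ b\in\mathcal A}\Big|\frac1T\sum_{t:\,z_t\in S}\big(1_{\{a_t=b\}}-1_{\{a'_t=b\}}\big)\Big|.$$
A problem is *$\mathcal F$-Lipschitz* if $|R(a,x)-R(a',x)|\le d_{\mathcal F}(a,a')$ always. Here $C$ also covers the cost of finding an $\epsilon/2$-net of $\mathcal F$ on $T$ given contexts. That computation uses no simulator calls.

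**Theorem 2.**

*(a) If $\mathcal F$ has VC dimension at most $v$, where $v\ge1$, every $\mathcal F$-Lipschitz problem can be solved to accuracy $\epsilon$ in time*
$$C\,T^2\,M^{O((v\log(2/\epsilon)+\log M)/\epsilon^2)}.$$

*(b) If $\mathcal F$ has infinite VC dimension, then for every $T$, estimating $\mathrm{OPT}$ within $1/40$ requires $\Omega(2^{T/6})$ simulator calls, even when $M=2$.*

The criterion is not the Littlestone dimension that governs adversarial online learning (Ben-David et al. 2009). Half-lines have infinite Littlestone dimension and are covered by (a).

**Theorem 3.** *Let Assumptions 1–3 hold with $B=1$ and $\rho=0$. Given $a_0$ and any $K\in[T]$, require that $a_t\ne a_{t-1}$ in at most $K$ periods on every trajectory. The constrained problem can be solved to accuracy $\epsilon$, by a policy that never violates the constraint, in time*
$$C\,T^3\,M^{O(\beta(\kappa/\epsilon)^{10})}.$$

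In CG's pricing example the reward is $\sum_tr_t(a_t)$, with $r_t\ge0$ determined by the history. Their boundedness assumption gives $\sum_t\max_ar_t(a)\le1$ after normalization. Take $s$ to be cumulative profit and $w_t=\max_ar_t(a)$. Then $\beta=\kappa=1$, so Theorem 3 removes their restriction on $K$ for that example with no new assumption.

**Theorem 4.** *Let $\epsilon$ be sufficiently small. Consider algorithms that estimate $\mathrm{OPT}$ within $\epsilon$ with probability at least $2/3$, with unlimited computation between simulator calls.*

*(a) In the setting of Theorem 1 with $B=\beta=\kappa=1$ and $\rho=0$, such an algorithm needs $M^{\Omega(1/\epsilon^2)}$ calls, already for $T=O(1/\epsilon^2)$.*

*(b) For pricing with at most $K$ changes and reward $\sum_tr_t(a_t)$, it needs $2^{\Omega(\epsilon^{-1/14})}$ calls. This holds with three prices, $0\le r_t\le1/T$, $\mathrm{OPT}\ge1/12$ and $T=O(1/\epsilon)$.*

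The lower bounds extend to policies, because running a policy $O(\epsilon^{-2})$ times estimates its value. In (b) the hindsight problem is an elementary dynamic program, so the difficulty comes entirely from how information arrives.

## 5. Analysis

### 5.1. Proof of Proposition 1

Every policy for the reduced problem induces a randomized non-anticipative policy for the original one. Hence $\mathrm{OPT}_N\le\mathrm{OPT}$.

For the other inequality, let $b_e^*$ and $s_e^*$ be the actions and states of the optimal policy. Let the DM play $b_e^*$ in heavy episodes and give $b_e^*$ as every hint. She can do so because $a_t^*$ depends only on $x_1,\dots,x_t$.

Call an episode *live* if it is light and fewer than $3N$ interventions precede it. This event belongs to $\mathcal G_e$. For live $e$ put
$$\Delta_e=g_e(s_{e-1},b_e^*,x)-g_e(s_{e-1},b_e,x),$$
and put $\Delta_e=0$ otherwise. Let $D_e=\Delta_1+\dots+\Delta_e$.

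**Lemma 2.** *If $\tau\in\{0,\dots,n\}$ satisfies $\{\tau\ge e\}\in\mathcal G_e$ for all $e$, then $E\|D_\tau\|\le4.5\sqrt{\beta/N}$.*

*Proof.* Only live episodes with $w_e>0$ change $\lambda$ or $D$. In such an episode,
$$\lambda_e-\lambda_{e-1}=(\xi_e/p_e)\Delta_e,\qquad \|\Delta_e\|^2/p_e\le4w_e/N.$$
Let $E_\xi$ average over the coin $\xi_e$ alone, with all of $x$ and all earlier randomness fixed. By (1),
$$E_\xi\|\lambda_e\|^2\le\|\lambda_{e-1}\|^2+2\langle J(\lambda_{e-1}),\Delta_e\rangle+4\beta w_e/N.$$
The plan $b_e^*$ is non-anticipative. By (2), the inner product has conditional mean at most $w_e/N$ given $\mathcal G_e$. Multiply by the indicator that $e$ is live and $\tau\ge e$, take expectations, and sum over $e$. This gives $E\|\lambda_\tau\|^2\le6\beta/N$.

The increment of $\lambda_e-D_e$ is $(\xi_e/p_e-1)\Delta_e$. Under $E_\xi$ it has mean zero and mean squared norm at most $4w_e/N$. Applying (1) in the same way gives $E\|\lambda_\tau-D_\tau\|^2\le4\beta/N$. The lemma follows because $\sqrt6+2<4.5$. Q.E.D.

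**The cap is rarely reached.** Let $Y$ count the interventions that would occur without the cap. Given $x$, it is a sum of independent Bernoulli variables with means $\min(1,Nw_e)$. Hence $E2^Y\le e^N$, and
$$P(Y\ge3N)\le(e/8)^N\le e^{-N}.$$

**The states stay close.** Suppose that $Y<3N$, and put $y_e=s_e^*-s_e-D_e$. In both heavy and light episodes,
$$y_e-y_{e-1}=g_e(s^*_{e-1},b_e^*,x)-g_e(s_{e-1},b_e^*,x).$$
Therefore $\|y_e\|\le(1+\ell_e)\|y_{e-1}\|+\ell_e\|D_{e-1}\|$. Define
$$\Pi_e=\prod_{f\le e}(1+\ell_f),\qquad \mu_e=\frac{\ell_e}{\Pi_e}=\frac1{\Pi_{e-1}}-\frac1{\Pi_e},$$
so that $\sum_e\mu_e\le1$. Divide the recursion by $\Pi_e$ and sum. Since $\|\Delta_e\|\le2/N$, we obtain
$$\|s_n^*-s_n\|\le\|D_n\|+\Gamma\sum_e\mu_e\|D_e\|+2\Gamma/N.\tag{4}$$

For $u\in(0,1)$, let $\tau(u)$ be the first $e$ with $\mu_1+\dots+\mu_e>u$, or $n$ if there is none. By Assumption 1(2), $\{\tau(u)\ge e\}\in\mathcal G_e$. Moreover,
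$$\sum_e\mu_e\|D_e\|\le\int_0^1\|D_{\tau(u)}\|\,du.$$
By Lemma 2, the right side of (4) has expectation at most $11\Gamma\sqrt{\beta/N}$. Assumption 1(3) now bounds the expected loss by
$$11\kappa\sqrt{\beta/N}+\rho+e^{-N}\le12\kappa\sqrt{\beta/N}+\rho.$$
Q.E.D.

### 5.2. Proof of Theorem 1

Our choice of $N$ gives $0\le\mathrm{OPT}-\mathrm{OPT}_N\le\epsilon/2+\rho$. By Lemma 1, $\mathcal P_b$ loses at most a further $\epsilon/2$. Each run inside $\mathcal P_a$ misses $\mathrm{OPT}_N$ by more than $\epsilon/2$ with probability at most $1/4$, so the median has the stated guarantee.

One step inside the autopilot costs $O(CT)$. Running the autopilot over the whole horizon therefore costs $CT^2M^{O(B)}N^4$. This also bounds the cost of one step of the reduced problem. The outer planner uses $M^{O(NB)}\epsilon^{-4}$ such steps. Polynomial factors in $N$, $B$ and $1/\epsilon$ are absorbed into $M^{O(NB)}$. Q.E.D.

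### 5.3. Proof of Theorem 2(a)

Haussler (1995) proved that a class of VC dimension at most $v$ contains at most $e(v+1)(2e/\gamma)^v$ sets that are pairwise more than $\gamma$ apart under an empirical measure. Take $\gamma=\epsilon/2$. For each trajectory $x$, choose a maximal such family $\mathcal F_x$ for the contexts $z_1,\dots,z_T$, by a fixed rule. Repeat members so that its size does not depend on $x$.

Put $d=M|\mathcal F_x|$ and $p=\max(2,\ln d)$. In $\ell_p^d$ define
$$g_t(a,x)=\frac1{eT}\big(1_{\{z_t\in S,\ a=b\}}\big)_{S\in\mathcal F_x,\ b\in\mathcal A}.$$
Since $d^{1/p}\le e$, we have $\|g_t\|_p\le1/T$. Each set in $\mathcal F$ agrees with a member of $\mathcal F_x$ on all but $\gamma T$ of the contexts. Hence
$$d_{\mathcal F}(a,a')\le e\|s_T-s_T'\|_p+\epsilon/2.$$
Assumptions 1 and 2 hold with $B=\Gamma=1$, $L=e$, $\rho=\epsilon/2$ and $\beta=O(v\log(2/\epsilon)+\log M)$. Apply Theorem 1 with accuracy $\epsilon/2$. Q.E.D.

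The net $\mathcal F_x$ depends on future contexts. This is why the model lets $g_e$ depend on the whole trajectory, and why an offline notion of dimension suffices.

### 5.4. Proof of Theorem 3

We reduce to an unconstrained problem with longer episodes. Put $\eta=1/\lceil68\kappa/\epsilon\rceil$. If two action sequences differ only in periods of total weight $\omega$, Assumption 1 gives $\|s_T-s_T'\|\le2\Gamma\omega$. Thus
$$|R(a,x)-R(a',x)|\le2\kappa\omega.\tag{5}$$

**Stages.** Period $1$ is a *head*. After a head $t$, the next head is the first $t'$ with $w_{t+1}+\dots+w_{t'}>\eta/K$. A *stage* is a head together with the periods before the next head. Heads are recognized on arrival, and there are at most $1+K/\eta$ of them. The other periods of a stage have total weight at most $\eta/K$.

Let $a'$ copy the optimal constrained policy at each head and hold that action through the stage. It makes at most $K$ changes. It differs from the optimal policy only in the non-head periods of at most $K$ stages, which have total weight at most $\eta$.

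If $K\le1/\eta$, there are at most $1+\eta^{-2}$ stages. Lemma 1 then solves the problem restricted to stagewise constant policies, with forbidden changes treated as holding. By (5) this suffices. Assume from now on that $\eta K>1$.

**Reserving moves.** Put $r=\lceil6\eta K\rceil+1$, so that $r\le8\eta K\le K$. Choose uniformly one of $\lfloor K/r\rfloor$ disjoint blocks of $r$ consecutive integers in $[K]$. Number the changes of $a'$ in order. Let $a''$ ignore the first $r-1$ changes whose numbers lie in the block, and resume copying $a'$ at the last one.

Then $a''$ makes at most $(1-6\eta)K$ changes. Different blocks affect disjoint sets of periods, so the expected weight affected is at most $2r/K\le16\eta$. By (5),
$$E\,R(a'',x)\ge\mathrm{OPT}-34\kappa\eta\ge\mathrm{OPT}-\epsilon/2.\tag{6}$$

**Episodes.** Call a stage *big* if its head has weight above $1/(\eta K)$. Each big stage is an episode by itself. Cut each maximal run of other stages into episodes of $B=\eta^{-2}$ stages, the last possibly shorter. The number of episodes is at most
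$$\eta K+(\eta K+1)+\eta^2(1+K/\eta)\le5\eta K.$$

Regard each stage as one period of a new problem, in which the DM has seen $x$ through the head of that stage. Pad short episodes to length $B$ with dummy periods, which reveal $x$ through the next head. Add dummy episodes to reach exactly $\lfloor5\eta K\rfloor+1$ episodes; these reveal the rest of $x$.

Let $u$ be the number of changes between stages of the same episode, divided by $K$. Let $\psi(u)$ equal $1$ for $u\le1-6\eta$, equal $0$ for $u\ge1-5\eta$, and be linear in between. The new problem has reward $\tilde R=R\,\psi(u)$ and no constraint. By (6), its value is at least $\mathrm{OPT}-\epsilon/2$.

Conversely, whenever $\tilde R>0$, the total number of changes is at most $uK+5\eta K\le K$. Given any policy for the new problem, follow it but refuse all changes after the $K$th. The result is feasible and earns at least $\tilde R$ on every trajectory. It therefore suffices to solve the new problem to accuracy $\epsilon/2$.

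**Checking the assumptions.** Use the state $(s,u)$ with squared norm $\|s\|^2+u^2$. This norm satisfies (1) with the same $\beta$.

A big episode with head $t$ moves the state by at most $w_t+\eta/K$. Any other non-dummy episode moves it by at most
$$B\Big(\frac1{\eta K}+\frac\eta K+\frac1K\Big)\le\frac{3B}{\eta K}.$$
These bounds are known at the start of the episode, and they sum to at most $16\eta^{-2}$. The increment over an episode is Lipschitz with constant $\prod_t(1+\ell_t)-1$, where $t$ ranges over its original periods. Hence $\Gamma$ is unchanged.

Multiply the state by $\eta^2/16$. Assumption 1 then holds with $\tilde L=16\eta^{-2}(L+1/\eta)\le32L\eta^{-3}$. The exponent in Theorem 1 becomes
$$O(\beta\kappa^2\eta^{-8}\epsilon^{-2})=O(\beta(\kappa/\epsilon)^{10}).$$
The new horizon is $O(T/\eta)$, and each simulator operation of the new problem costs $O(CT/\eta)$. The claimed bound follows. Q.E.D.

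## 6. Conclusion

When the total influence of the actions is bounded, a limit on the number of moves costs almost nothing, provided that the default between moves is the autopilot. This yields approximation schemes without convexity, under arbitrary dependence and in any dimension.

These are complexity results, and the constants are not practical. The exponent in Theorem 1 has the right order in $\epsilon$. For a budget on price changes we have shown only that the cost is $\exp(\epsilon^{-\Theta(1)})$ for fixed $M\ge3$, up to a polynomial in $T$. The correct power lies between $1/14$ and $10$. Our lower bound does not cover two prices.

## 7. Technical appendix

### 7.1. Proof of Lemma 1

Let $V(z)$ be the optimal value of a state with $h$ decisions left. We construct estimators $\hat V_h(z,j)$ with mean squared error at most $4^{-j}$. Put $\hat V_h(z,0)=0$. For $j\ge1$, let $\hat V_0(z,j)$ be the payoff.

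Let $c$ be the least integer with $4^c\ge19M$. For $h,j\ge1$ put $q=j+c$. Define $\hat Q(z,a)$ as the sum over $i=1,\dots,q$ of the average of $8^{q-i}$ independent copies of
$$\hat V_{h-1}(Z,i)-\hat V_{h-1}(Z,i-1).$$
Each copy draws a fresh successor $Z$ of $(z,a)$ and uses it in both terms. Set $\hat V_h(z,j)=\max_a\hat Q(z,a)$.

The means telescope, so $\hat Q(z,a)$ has bias at most $2^{-q}$. The $i$th difference has second moment at most $9\cdot4^{-i}$, so the variance is at most
$$9\sum_{i\le q}4^{-i}8^{i-q}\le18\cdot4^{-q}.$$
Therefore $E\max_a|\hat Q-Q|^2\le19M4^{-q}\le4^{-j}$, which completes the induction on the error.

If level $i$ costs at most $A\,16^i$ with $h-1$ decisions, where $A\ge1$, then level $j$ with $h$ decisions costs at most
$$M\sum_{i\le q}8^{q-i}\cdot3A\,16^i\le6M16^cA\,16^j=O(M^3)A\,16^j.$$
Take $j=\lceil\log_2(1/\zeta)\rceil$. Finally, a greedy choice loses at most $2\max_a|\hat Q-Q|$, and the expected losses add over the $H$ decisions. Q.E.D.

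### 7.2. Proofs of Theorems 4(a) and 2(b)

A Hamming ball of radius $T/4$ in $\mathcal A^T$ has at most $2^{0.82T}(M-1)^{T/4}$ points. A greedy choice therefore gives a set $\mathcal C\subseteq\mathcal A^T$ of at least $M^{T/6}$ sequences, any two of which differ in at least $T/4$ places.

Suppose that these sequences are at distance at least $2r$ from each other in a pseudometric $d$. For $c\in\mathcal C$ put $R_c(a)=(r-d(a,c))^+$. These rewards are $1$-Lipschitz, have disjoint supports, and have optimal value $r$.

An algorithm that makes $q$ calls on the zero reward meets the support of a uniformly random $R_c$ with probability at most $q/|\mathcal C|$. Until it does so, it behaves identically on the two rewards. Estimating $\mathrm{OPT}$ with error below $r/2$, with probability $2/3$, thus needs $q\ge|\mathcal C|/3$.

For Theorem 4(a), take $T=\lfloor1/(40\epsilon^2)\rfloor$, and let the vectors $g_t(a)$ be orthogonal with length $1/T$. With $d(a,a')=\|s_T-s_T'\|$ we may take $r=(8T)^{-1/2}>2\epsilon$.

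For Theorem 2(b), let $M=2$ and let the contexts be $T$ points shattered by $\mathcal F$. Two members of $\mathcal C$ differ in the same direction in at least $T/8$ places, and some $S\in\mathcal F$ selects exactly those places. We may take $d=d_{\mathcal F}$ and $r=1/16$. Q.E.D.

### 7.3. Proof of Theorem 4(b)

We construct a guessing game whose value is hard to learn by simulation. We then store the player's position in the number of price changes used so far.

**Step 1: the game.** Fix $k\ge1$, put $m=2k$, and identify $[m^2]$ with $[m]^2$. There are keys $\theta_k,\dots,\theta_0\in[m^2]$. Rounds $j=k,\dots,1$ each have $m^2$ steps. In round $j$, the first coordinate of $\theta_{j-1}$ is drawn uniformly just before step $\theta_j$. The second is drawn uniformly and independently just before step $m^2+1-\theta_j$.

The player sees all draws. She enters round $j$ with a guess $\gamma_j$, where $\gamma_k=1$. She must name the first coordinate of $\gamma_{j-1}$ at step $\gamma_j$, and the second at step $m^2+1-\gamma_j$. She wins if $\gamma_0=\theta_0$.

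If $\theta_k=1$, she wins surely by copying the draws. If $\gamma_j\ne\theta_j$, she must name one coordinate before it is drawn, so $\gamma_{j-1}=\theta_{j-1}$ has conditional probability at most $1/m$. Thus if $\theta_k=2$, she wins with probability at most $k/m=1/2$.

There are $I=km^2$ steps. Her *position* consists of her current guess and the coordinates named so far in the round. At the end of a round it records only the new guess. Number the positions by $0,\dots,\nu-1$, where $\nu=m^2(m+1)^2$ and the initial position is $0$. The legal moves at step $\ell$ form a fixed set $E_\ell$ of pairs of positions.

**Step 2: a menu made of three prices.** The prices are $0,1,2$, and $a_0=2$. The *net value* of a plan is its reward minus twice its number of changes.

Let $S$ be a finite nonempty set of positive integers, with $\sigma=\max S$ and $\chi(i)=1_{\{i\notin S\}}$. The gadget $G(S)$ has periods $0,\dots,\sigma+1$ and the following rewards. Rewards not listed are zero.

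- In period $0$, price $0$ earns $6$. In period $\sigma+1$, price $2$ earns $6$.
- In period $i\in[\sigma]$, price $i\bmod2$ earns $6$, and price $2$ earns $4+\chi(i)-\chi(i-1)$.

For $j\in S$, *pattern $j$* uses price $i\bmod2$ in periods $i=0,\dots,j$ and price $2$ afterwards. Starting from price $2$, it makes $j+2$ changes.

**Lemma 3.** *Consider a sequence of gadgets followed by periods with no reward. A plan maximizes net value if and only if it follows a pattern in every gadget and makes no later change.*

*Proof.* Switching to the rewarded price in the first or last period of a gadget gains $6$ and costs at most $4$. Every maximizer therefore uses those prices, and the gadgets can be optimized separately.

Within a gadget define $P_i(i\bmod2)=0$, $P_i(1-(i\bmod2))=2$ and $P_i(2)=2-\chi(i)$. For $i\in[\sigma]$, the quantity $r_i(v)-4+P_i(v)$ equals $2$, $-2$ and $2-\chi(i-1)$ at these three prices, respectively. Hence, for all prices $u,v$,
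$$r_i(v)-4-2\cdot1_{\{u\ne v\}}+P_i(v)\le P_{i-1}(u).$$
From $u=(i-1)\bmod2$, equality holds exactly for $v=i\bmod2$, and for $v=2$ when $i-1\in S$. From $u=2$, it holds only for $v=2$.

For the last transition, $2-2\cdot1_{\{u\ne2\}}\le P_\sigma(u)$, with equality for $u=2$ and $u=\sigma\bmod2$. Summing these inequalities bounds the net value by a constant. The plans starting at price $0$ for which every inequality is tight are exactly the patterns. Q.E.D.

**Step 3: encoding the game.** Let $\varphi_\ell(v)=v$ for even $\ell$, and $\varphi_\ell(v)=\nu v$ for odd $\ell$. Define
$$S_\ell=\{\nu^2+\varphi_\ell(v)-\varphi_{\ell-1}(u):(u,v)\in E_\ell\},\qquad c_\ell(v)=\ell(\nu^2+2)+\varphi_\ell(v).$$
Step $\ell$ is played as the gadget $G(S_\ell)$.

A pattern in this gadget takes the number of changes from $c_{\ell-1}(u)$ to $c_\ell(v)$ if and only if $(u,v)\in E_\ell$. Indeed, $\varphi_\ell(v)-\varphi_{\ell-1}(u)$ determines the pair $(u,v)$, because $0\le u,v<\nu$.

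Set $K=(I+2)(\nu^2+2)$. An *audit* occurs after gadget $\tau$, where $\tau$ is uniform on $[I]$, independent of the keys, and not announced in advance. It replaces the remaining gadgets by
$$G\big(\{K-2-c_\tau(v):v\in U\}\big).$$
Here $U$ is the set of all positions if $\tau<I$. If $\tau=I$, it contains only the position with guess $\theta_0$. Pad with zero rewards to the horizon $T=3K$, which is long enough.

Let $V$ be the largest net value in hindsight. A feasible plan earns at most $V+2K$. Equality holds if and only if the plan maximizes net value and makes exactly $K$ changes. Otherwise it earns at least $1$ less, since rewards are integers. By Lemma 3, equality requires that the plan has followed patterns and has made $c_\tau(v)$ changes, for some $v\in U$, when the audit starts.

If $\theta_k=1$, the winning strategy always attains $V+2K$. Suppose that $\theta_k=2$, and run any policy through all $I$ gadgets without interruption. As long as it would pass each audit, it traces a legal play of the game. With probability at least $1/2$, it would therefore fail the audit after some gadget. Since $\tau$ is independent of this run, its expected reward is at most $E[V]+2K-1/(2I)$.

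In both cases $\theta_0$ is uniform, so $E[V]$ is the same. The two optimal values thus differ by at least $1/(2I)$.

**Step 4: hiding the keys.** At the scheduled start of each of the $I$ gadgets, and just after the last, let the exogenous process draw a uniform index from $[W]$. Its histories form a $W$-ary tree. Label each node with the key draws and audit decision due at that moment, sampled independently given the labels of its ancestors. Fixing all labels gives one pricing instance. The simulator reveals indices and rewards, but not labels.

An optimal policy for the instance may use the labels, since they are fixed functions of the history. The depth is finite, and so are the numbers of label values, prices and change counts. By backward induction and the law of large numbers, the optimal value converges in probability to that of Step 3 as $W\to\infty$. Fix $W$ so that it is within $1/(10I)$ with probability at least $0.99$.

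An algorithm with error $1/(10I)$ would then distinguish $\theta_k=1$ from $\theta_k=2$, with success probability above $0.65$ in each case. We may let each call reveal $\tau$ and $\theta_0$ on one full trajectory, since these determine all rewards on it.

**Lemma 4.** *Fix fewer than $2^j$ trajectories through a node at the start of round $j$. The conditional joint law of their final keys does not depend on the value of $\theta_j$ at that node.*

*Proof.* For $j=0$ there are no trajectories. For $j\ge1$, group the trajectories by the node they reach at the end of round $j$. Given the keys $\theta_{j-1}$ at these nodes, the groups are independent. At most one group has $2^{j-1}$ or more members. By induction, the laws of the other groups do not depend on their keys. The key of the exceptional group, if there is one, is uniform whatever $\theta_j$ is. Q.E.D.

The audit labels and sampled indices are independent of the keys. Fix these and the algorithm's own randomness. The probability of any transcript is then the probability that a fixed set of trajectories has specified final keys. By Lemma 4, a transcript of fewer than $2^k$ calls has the same law for $\theta_k=1$ and $\theta_k=2$. So at least $2^k$ calls are needed.

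**Step 5: normalization.** Divide all rewards by $6T$. We have $I=\Theta(k^3)$, $\nu=\Theta(k^4)$ and $T=\Theta(k^{11})$. The required accuracy becomes $1/(60TI)=\Theta(k^{-14})$, so we may take $k=\Theta(\epsilon^{-1/14})$.

In every realization some sequence of patterns makes $K$ changes, so the gadgets have at least $K$ periods. Holding price $2$ earns at least $3$ in all but $2(I+1)\le K/2$ of them. After normalization, $\mathrm{OPT}\ge(3K/2)/(18K)=1/12$. Q.E.D.

## References

Arora S, Karger D, Karpinski M (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58:193–210.

Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. *Proc. COLT*.

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6:1–8.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

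Chen Y, Goldberg DA. A new approach to high-dimensional online decision-making. Working paper, Cornell University.

Dümbgen L, van de Geer SA, Veraar MC, Wellner JA (2010) Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117:138–160.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56:607–617.

Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Halman N, Klabjan D, Li CL, Orlin J, Simchi-Levi D (2014) Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* 28:1725–1796.

Haussler D (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69:217–232.

Hoover DN, Keisler HJ (1984) Adapted probability distributions. *Trans. Amer. Math. Soc.* 286:159–201.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

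Krasovskii NN, Subbotin AI (1988) *Game-Theoretical Control Problems* (Springer).

Mathieu C, Schudy W (2008) Yet another algorithm for dense max cut: go greedy. *Proc. SODA*, 176–182.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Syed Y, Wang G (2023) Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
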